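# Episodic Reinforcement Learning Without a Clock: Minimax Bounds for Stationary Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of episodes needed to identify a near-optimal *stationary* policy in an episodic MDP with stage-dependent transitions. The answer departs in two opposite ways from the rate $H^3SA/\varepsilon^2$ of unrestricted best-policy identification. When $S$ and $H$ are not exponentially far apart, the smaller class is harder to learn. Its minimax sample complexity is $\widetilde\Theta(H^3SA(S+\log(1/\delta))/\varepsilon^2)$, the rate of reward-free exploration, although there is a single known reward. When $S\ge4$ and $A$ are fixed, it is much easier. At fixed relative accuracy, the third factor $H$ is replaced by a power of $\log H$ with exponent between $S(S-3)(A-1)$ and $S^2(A-1)$. This factor is $H^{o(1)}$ if and only if $S^2A=o(\log H/\log\log H)$.

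## 1. Introduction

An episodic reinforcement learning agent acts for $H$ stages in an environment with $S$ states and $A$ actions. Optimal behavior generally depends on the stage, but policies used in practice often see only the state (Pardo et al., 2018). We call such policies *stationary*.

Domingues et al. (2021) showed that stage-dependent transitions raise the lower bound for best-policy identification (BPI) from $H^2SA\log(1/\delta)/\varepsilon^2$ to $H^3SA\log(1/\delta)/\varepsilon^2$. Their hard MDPs have a waiting state, which the optimal policy leaves at one precise stage. Two clocks are involved, that of the environment and that of the policy. We ask what the sample complexity becomes when the recommended policy has no clock.

**Minimax sample complexity.** The $H^3SA$ bound is matched up to logarithms by Ménard et al. (2021) and Zhang et al. (2024), and up to a constant in some regimes by Zamir et al. (2026). An extra factor $S$ is necessary when the learner must prepare for all reward functions (Jin et al., 2020; Ridel and Cohen, 2026). Those lower bounds do not apply to one known reward.

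**Restricted policies.** Jia et al. (2023) study general policy classes over unrestricted state spaces. Zhang et al. (2022) use stationary policies to explore time-homogeneous MDPs. A stationary policy is a memoryless policy for a problem whose stage is hidden, so randomization can help (Singh et al., 1994) and planning can encode constraint satisfaction (Littman, 1994). We know of no minimax analysis of this class under stage-dependent transitions.

**The coin problem.** A branching program of constant width $w$ that reads $n$ coin flips can detect a bias of order $(\log n)^{-(w-2)}$, and no smaller (Brody and Verbin, 2010; Steinberger, 2013). We adapt the amplifying formulas of this literature (see also Amano, 2009). We also adapt the argument of Chattopadhyay et al. (2018) that controls all orders of a perturbation by a relative first-order bound. The versions we need are proved here.

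**Our contributions.** We prove a lower bound of $\Omega(H^3S^2A/\varepsilon^2)$ for $S\gtrsim\log H$ and $H\gtrsim\log S$ (Theorem 5). It is tight up to logarithms (Proposition 7), so requiring a stationary output costs a factor $S$. For longer horizons, we show that the third factor $H$ becomes polylogarithmic, and we determine its exponent up to a factor $1-3/S$ (Theorems 6 and 8). Corollary 9 locates the transition.

## 2. Setting and Performance Measure

**Markov decision process.** An MDP has states $\mathcal S$ with $|\mathcal S|=S$, actions $[A]$ with $A\ge2$, and horizon $H\ge2$. The initial distribution $\mu$ and the transitions $p_h(\cdot|s,a)$ are unknown. The rewards $r_h(s,a)\in[0,1]$ are known.

**Stationary policies.** A stationary policy $\pi$ draws each action afresh from $\pi(\cdot|s)$. These policies form a set of dimension
$$D=S(A-1).$$
Let $\rho^\pi$ be the expected total reward of $\pi$, and let $\rho^{\rm sta}$ be its maximum over stationary policies.

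**Algorithm.** An algorithm explores with an arbitrary history-dependent policy, which may use the stage. It stops after $\tau$ episodes and recommends a stationary policy $\hat\pi$.

> **Definition 1.** An algorithm is $(\varepsilon,\delta)$-PAC for best stationary policy identification if $\mathbb P(\tau<\infty,\ \rho^{\hat\pi}>\rho^{\rm sta}-\varepsilon)\ge1-\delta$ in every MDP of size $(S,A,H)$. The minimax sample complexity $N^*$ is the infimum, over these algorithms, of the worst-case value of $\mathbb E[\tau]$.

The quantity $N^*$ is nondecreasing in $S$ and $A$, because one can add unreachable states and duplicate actions. In lower bounds we may assume that $\mathbb E[\tau]$ is always finite. We write $H'=\lceil H/2\rceil$, and $c,C$ denote positive absolute constants that may change between occurrences.

## 3. Ingredients of the Lower Bounds

Section 3.1 builds the hard MDPs, and Section 3.2 gives the tools for comparing them.

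### 3.1 Hard MDP instances

**Selectors.** A *selector* describes the beginning of an episode. It has an initial state, known transitions, and $K$ disjoint sets of triples $(h,s,a)$, called *arms*. An episode leaves the selector for good when it plays an arm.

Let $w_\pi(x)$ be the probability that $\pi$ plays arm $x$. It does not depend on what follows the arms, and $\sum_xw_\pi(x)\le1$. The events
$$\mathcal E_x=\{w_{\hat\pi}(x)>1/2\}$$
are therefore disjoint. If $N_x$ counts the episodes that play $x$, then $\sum_xN_x\le\tau$.

**The binary selector.** Set $\Delta=256$ and $T=2\Delta$. We replace the waiting state of Domingues et al. by states $s_b,\dots,s_1$, followed by a binary tree of depth $d$ with root $s_0$. The episode starts in $s_b$.

In state $s_i$ with $i\ge1$, at stage $h$, put $t=h-1-(b-i)$. The agent moves to $s_{i-1}$ if either of the following holds, and otherwise stays:

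- $t\equiv0\pmod{2^iT}$ and the action is not $1$;
- $t\equiv2^{i-1}T\pmod{2^iT}$.

By induction, $t$ is a multiple of $2^iT$ on arrival at $s_i$. The action taken on arrival thus selects a delay of $0$ or $2^{i-1}T$. In the tree, action $1$ goes left and the others go right.

A leaf is reached at a stage $1+b+d+Tj$ with $0\le j<2^b$. Each choice of $j$, leaf and action is an arm, so $K=2^{b+d}A$. Every episode plays an arm, and every arm is played with probability one by some deterministic stationary policy.

**The threshold selector.** With few states, an arm can instead be encoded in the action probabilities.

**Lemma 2** (proof in Appendix A). *Let $S\ge4$, $H\ge4$, $B=\log(16D\log H)$ and $k\ge2B$. Put*
$$K=\min\left\{\left\lfloor\frac{(k/2)^{S-3}}{B}\right\rfloor^{D},\ \left\lfloor\frac{H}{8De^{4k(S-3)}}\right\rfloor\right\}.$$
*If $K\ge1$, there is a selector with $K$ arms that uses at most $H/4$ stages and $S-2$ states per stage, such that each arm $x$ has a stationary policy $\pi$ with $w_\pi(x)\ge3/4$.*

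**The verifier.** To gain a factor $S$, we attach a second component to the binary selector. Take an oriented graph $([n],E)$ with $n\ge3$ and degrees at most $\Delta$. Give the edges leaving each vertex distinct labels $\kappa(e)\in[\Delta]$.

Fix $\alpha\le1/2$. Arm $x$ carries an unknown vector $\chi^x\in\{\pm1\}^E$. It leads to the state $(e,\sigma)\in E\times\{\pm1\}$ with probability $q_{\chi^x}(e,\sigma)$, where
$$q_\chi(e,\sigma)=\frac{1+\alpha\sigma\chi_e}{2|E|}.$$
This state is occupied at a stage congruent to $h_0=2+b+d$ modulo $T$.

Each vertex $i$ has two query states $u_i$ and $v_i$. In a query state, action $1$ is read as the sign $+1$ and any other action as $-1$. From $(e,\sigma)$, with $e=(i,j)$, the episode proceeds as follows.

1. It reaches $u_i$ after $\kappa(e)+\Delta\mathbf 1\{\sigma=-1\}$ steps. The action there gives a sign $Y$.
2. The kernel draws $\kappa'$ uniformly from $[\Delta]$. Let $j'$ be the head of the edge leaving $i$ with label $\kappa'$, or $j'=1$ if there is none. The episode reaches $v_{j'}$ after $2\Delta-\kappa'+\Delta\mathbf 1\{Y=-1\}$ steps. The action there gives a sign $Y'$.
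3. After $1+\Delta\mathbf 1\{Y'=-1\}$ steps, it enters a cycle $\mathbb Z/T\mathbb Z$ at position $0$. It then advances by one position per stage.

Each delay is implemented by entering a deterministic corridor at the appropriate distance from its destination. The verifier uses at most $8\Delta n$ states and reaches the cycle within $7\Delta$ steps.

The delays store information in the elapsed time, which a stationary policy cannot read. At position $z$ and stage $h$, the phase $\varphi=h-z-h_0-1$ satisfies
$$\varphi\equiv\kappa(e)-\kappa'+\Delta\mathbf 1\{\sigma YY'=-1\}\pmod T.$$
Rewards are given only on the cycle, during the last $H'$ stages. The reward is $1$ if $\varphi\equiv0$, is $0$ if $\varphi\equiv\Delta$, and is $1/2$ otherwise. It therefore equals $\frac12(1+\sigma YY'\mathbf 1\{\kappa'=\kappa(e)\})$.

For a stationary $\pi$, put $y_i=2\pi(1|u_i)-1$ and $y'_j=2\pi(1|v_j)-1$. If the cycle is always reached by stage $H/2$, then
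$$\rho^\pi=H'\Big(\frac12+\frac{\alpha}{2\Delta}\sum_xw_\pi(x)F(\chi^x;y,y')\Big),\qquad F(\chi;y,y')=\frac1{|E|}\sum_{(i,j)\in E}\chi_{ij}y_iy'_j.\tag{1}$$

### 3.2 Change of distribution tools

The first lemma is the argument of Domingues et al. (2021), applied to an arbitrary selector.

**Lemma 3** (proof in Appendix B). *Suppose a selector has $K\ge2$ arms, all at stages at most $H/2-1$, and leaves two states unused at each stage. Suppose each arm $x$ has a stationary policy with $w_\pi(x)\ge3/4$. Then, for $\varepsilon\le H/40$ and $\delta\le1/16$,*
$$N^*\ge\frac{KH^2}{1600\,\varepsilon^2}\log\frac1\delta.\tag{2}$$

The second shows that recognizing a good arm of the verifier takes order $n/\alpha^2$ samples.

**Lemma 4** (proof in Appendix C). *For $n\ge2\Delta^2$, there is an oriented graph with degrees at most $\Delta$ and $|E|\ge64n$, together with distributions $\nu_0,\nu_1$ on $\{\pm1\}^E$, such that:*

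*(a) Under $\nu_0$, $F(\chi;y,y')\le1/4$ for all $y,y'\in[-1,1]^n$. Under $\nu_1$, $F(\chi;y,y')=1$ for some sign vectors $y,y'$.*

*(b) Let $\alpha\le1/2$ and $n_0\le|E|/(32\Delta^4\alpha^2)$. Draw $\chi\sim\nu_i$, then $n_0$ independent samples from $q_\chi$. The laws of the samples for $i=0$ and $i=1$ are within $1/8$ in total variation.*

## 4. Sample Complexity Lower Bounds

> **Theorem 5.** If $S\ge C$, $H\ge C\log S$, $\varepsilon\le cH$ and $\delta\le1/16$, then
> $$N^*\ge c\,\min\{H,2^{S/4}\}\,\frac{H^2SA}{\varepsilon^2}\Big(S+\log\frac1\delta\Big).$$
> Without the factor $\min\{H,2^{S/4}\}$, the bound also holds over MDPs with stage-independent transitions.

> **Theorem 6.** Let $S\ge4$, $\varepsilon\le H/40$ and $\delta\le1/16$. Then (2) holds with
>
> (i) $K=(\log H)^{(S-3)D-o(1)}$, for fixed $S,A$ and $H\to\infty$;
>
> (ii) $K=\min\{He^{-9(\log H)^{5/6}},\,(\log H)^{S^2A/32}\}$, for all $S,A$ and $H\ge C$.

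**Proof of Theorem 5.** Take the largest $b,d$ such that
$$2^b\le\min\{H/(4T),2^{S/4}\},\qquad 2^{d+1}\le S/4.$$
The binary selector then uses at most $S/2$ states and $H/3$ stages, and $K\ge c\min\{H,2^{S/4}\}SA$. Lemma 3 gives the term in $\log(1/\delta)$.

For the other term, attach the verifier of the graph in Lemma 4, with $n=\lfloor S/(16\Delta)\rfloor$ and $\alpha=11\Delta\varepsilon/H\le1/2$. It fits in the remaining states, and (1) applies.

Under $\mathbb P_0$, draw all the $\chi^x$ independently from $\nu_0$ and run the algorithm. Under $\mathbb P_x$, do the same but draw $\chi^x$ from $\nu_1$.

**Suboptimality of the recommendation.** Under $\mathbb P_x$, some stationary policy makes the sum in (1) equal to $1$, because the selector and the verifier use different states. If $w_\pi(x)\le1/2$, the sum is at most $5/8$. Such a policy loses at least $3\alpha H'/(16\Delta)>\varepsilon$. Hence $\mathbb P_x(\mathcal E_x^c)\le\delta$.

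**Number of visits to one arm.** Let $n_0=\lfloor|E|/(32\Delta^4\alpha^2)\rfloor$, and generate the successive outcomes of every arm in advance. The event $\{N_x\le n_0\}\cap\mathcal E_x^c$ depends on arm $x$ only through its first $n_0$ outcomes. All other randomness is independent of these outcomes and has the same law under $\mathbb P_0$ and $\mathbb P_x$. By Lemma 4(b),
$$\mathbb P_0(N_x\le n_0,\ \mathcal E_x^c)\le\delta+\tfrac18\le\tfrac3{16}.$$

**Summing over the arms.** The $\mathcal E_x$ are disjoint, so $\sum_x\mathbb P_0(N_x>n_0)\ge13K/16-1\ge K/4$. Therefore
$$\mathbb E_0[\tau]\ge(n_0+1)\frac K4\ge c\,\frac{KSH^2}{\varepsilon^2},$$
and some MDP in the support of $\mathbb P_0$ satisfies the same bound. The larger of the two lower bounds is at least half their sum.

Finally, take $b=0$ and use the leaf transitions at every stage. Both constructions then have stage-independent transitions, with $K\ge cSA$. ∎

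**Proof of Theorem 6.** Put $L=\log H$ and combine Lemmas 2 and 3.

For (i), take $k=L/(8S)$. Then $B=O(\log L)$, and the second term in Lemma 2 is at least $\lfloor\sqrt H/(8D)\rfloor$. For large $H$, the first term is the minimum and has the stated size.

For (ii), use monotonicity to replace $S$ and $A$ by $S'=\min\{S,\lceil\sqrt L\rceil\}$ and $A'=\min\{A,\lceil L\rceil\}$. Take $k=2L^{1/3}$. Now $B=O(\log L)$ uniformly. For $H\ge C$, the second term in Lemma 2 is at least $He^{-9L^{5/6}}$, and the first is at least
$$L^{(S'-3)S'(A'-1)/4}\ge L^{S'^2A'/32}.$$
If $S'<S$ or $A'<A$, then $S'^2A'\ge L$ and the last quantity is at least $H$. ∎

## 5. Sample Complexity Upper Bounds

An existing algorithm shows that Theorem 5 is tight up to logarithms when $S\ge4\log_2H$.

> **Proposition 7.** For $\varepsilon\le1$, $N^*=\widetilde O\big(H^3SA(S+\log(1/\delta))/\varepsilon^2\big)$, where $\widetilde O$ hides powers of the logarithms of $H,S,A,1/\varepsilon$ and $\log(1/\delta)$.

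**Proof.** Run RF-Express with parameters $(\varepsilon/2,\delta/2)$, after adding a dummy initial state. By Lemma 1 and Theorem 1 of Ménard et al. (2021), with probability at least $1-\delta$ it stops within the stated budget, and its empirical MDP gives the value of every deterministic Markov policy within $\varepsilon/4$. Truncate it at that budget.

Drawing an action in advance for each $(h,s)$ writes a stationary policy as a mixture of deterministic Markov policies, with weights that do not depend on the MDP. Its value is therefore also estimated within $\varepsilon/4$. Recommend the empirically best stationary policy. ∎

For long horizons, far fewer episodes suffice.

> **Theorem 8.** For all $\varepsilon\le H$ and $\delta\le1/2$,
> $$N^*\le(6S\log H)^{SD}\Big(CD\log\frac{eH}\varepsilon\Big)^{7D}\,\frac{H^2}{\varepsilon^2}\,\log\frac{\log(3H)}\delta.$$

> **Corollary 9.** Fix $\delta\le1/16$ and let $H\to\infty$. Let $S\ge4$, $A\ge2$ and $\varepsilon\in[1/H,H/40]$ depend on $H$. Then
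> $$\frac{\varepsilon^2N^*}{H^2}=H^{o(1)}\quad\Longleftrightarrow\quad S^2A=o\Big(\frac{\log H}{\log\log H}\Big).$$
> If $S^2A\ge32\log H/\log\log H$, this ratio is at least $H^{1-o(1)}$.

When $S^2A\le\log H$, Theorem 8 bounds the ratio by $\exp(O(S^2A\log\log H))$. The rest of the corollary follows from Theorem 6(ii).

Theorem 8 rests on the smoothness of the value. We regard $\rho^\pi$ as a polynomial in the entries of $\pi$, and set
$$\Gamma=2(6S\log H)^{S-1},\qquad\eta=\frac1{6\Gamma}.$$

**Lemma 10** (proof in Appendix D). *Let $\pi$ be stationary. Let $\pi'$ have complex entries with $\sum_a\pi'(a|s)=1$ and $|\pi'(a|s)-\pi(a|s)|\le\eta\,\pi(a|s)$ for all $s,a$. Then $|\rho^{\pi'}|\le8H$.*

**Proof of Theorem 8.** Put $\alpha=\varepsilon/H$ and $\lambda=\log(e/\alpha)$.

**Parametrization.** For $\theta\in[0,1]^D$, let
$$\pi_\theta(a|s)=\theta_{s,a}\prod_{a'<a}(1-\theta_{s,a'}),\qquad\theta_{s,A}=1,$$
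and let $f(\theta)=\rho^{\pi_\theta}/H$. Every stationary policy has this form. The actions of an episode can be generated with fewer than $AH$ Bernoulli variables, whose means are coordinates of $\theta$. By coupling, clipping $\theta$ to $[\gamma,1-\gamma]^D$ with $\gamma=\alpha/(4AH)$ changes $f$ by at most $\alpha/4$.

Cut $[\gamma,1/2]$ at the points $\gamma(1+\eta/2)^i$, and cut $[1/2,1-\gamma]$ symmetrically. This gives $J\le C\Gamma\log(1/\gamma)$ intervals $I$, each satisfying $2|I|\le\eta\min\{t,1-t\}$ for all $t\in I$.

**Interpolation.** By Lemma 10, $|f|\le8$ when one coordinate moves in the complex disc of radius $2|I|$ around a point of $I$. Cauchy's estimate gives $|\partial^mf|/m!\le8(2|I|)^{-m}$ in that coordinate. Interpolation at $m$ nodes of $I$ thus has error at most $8\cdot2^{-m}$.

With Chebyshev nodes, the interpolation operator has norm at most $\Lambda=1+\log m$ for the supremum norm (Rivlin, 1974). Telescoping over coordinates, tensor interpolation on each of the $J^D$ boxes has error at most $8D\Lambda^D2^{-m}$. Since $\log\Lambda\le\sqrt m$, this is at most $\alpha/8$ for $m=\lceil CD^2\lambda\rceil$.

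**Sampling.** Play the policy at each of the $(Jm)^D$ nodes for
$$\big\lceil32\Lambda^{2D}\alpha^{-2}\log\big(2(Jm)^D/\delta\big)\big\rceil$$
episodes. By Hoeffding's inequality, with probability at least $1-\delta$ all nodal values of $f$ are estimated within $\alpha/(8\Lambda^D)$. The interpolant of these estimates is then within $\alpha/4$ of $f$ on every box. Recommend its maximizer, which loses at most $3\varepsilon/4$.

**Number of episodes.** We have $J\le CD\lambda(6S\log H)^S$ and $\Lambda^2\le CD\lambda$. Hence
$$Jm\Lambda^2\le(6S\log H)^S(CD\lambda)^4,\qquad\log\frac{2(Jm)^D}\delta\le(CD\lambda)^3\log\frac{\log(3H)}\delta.$$
Multiplying the number of nodes by the number of episodes per node gives the bound. ∎

## 6. Discussion

The factor $S$ in Theorem 5 comes from the requirement that the output be stationary. A learner that may return any Markov policy can beat $\rho^{\rm sta}-\varepsilon$ at the usual BPI cost.

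Several questions remain open. For fixed $S,A,\delta$ and $\varepsilon/H$, we locate the exponent of $\log H$ only within $[(S-3)D,\,SD]$. Our bound for stage-independent transitions uses stage-dependent rewards, and we do not treat fully time-homogeneous MDPs. The absolute constants are large, and we make no claim of computational efficiency.

## References

- K. Amano. Bounds on the size of small depth circuits for approximating majority. ICALP, 2009.
- J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. FOCS, 2010.
- E. Chattopadhyay, P. Hatami, O. Reingold and A. Tal. Improved pseudorandomness for unordered branching programs through local monotonicity. STOC, 2018.
- O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021. arXiv:2010.03531.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari and N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.
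- C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.
- M. Littman. Memoryless policies: theoretical limitations and practical results. SAB, 1994.
- P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent and M. Valko. Fast active learning for pure exploration in reinforcement learning. ICML, 2021. arXiv:2007.13442.
- F. Pardo, A. Tavakoli, V. Levdik and P. Kormushev. Time limits in reinforcement learning. ICML, 2018.
- Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. Mathematical Statistics and Learning, 2020.
- O. Ridel and A. Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
- T. Rivlin. *The Chebyshev Polynomials*. Wiley, 1974.
- S. Singh, T. Jaakkola and M. Jordan. Learning without state-estimation in partially observable Markovian decision processes. ICML, 1994.
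- J. Steinberger. The distinguishability of product distributions by read-once branching programs. CCC, 2013.
- G. Zamir, V. Boone, M. Zurek and Y. Chen. Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
- Z. Zhang, Y. Chen, J. Lee and S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024.
- Z. Zhang, X. Ji and S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. COLT, 2022.

## Appendix A. Threshold Selector: Proof of Lemma 2

Put $d=S-4$. We use the $D$ coordinates $\theta=\pi(a|s)$ with $a<A$, each restricted to $[e^{-k}/A,1/A]\subset[e^{-2k},1/2]$. Action $A$ receives the remaining probability.

**Testing one threshold.** Fix a coordinate $(s,a)$ and a threshold $t$ in its range. A gate of level $0$ is a fresh coin, namely the indicator that the action taken in $s$ is $a$. A gate of level $i+1$ is the NOR of $n_i$ independent gates of level $i$. The probabilities that these gates equal $1$ are
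$$g_0(\theta)=\theta,\qquad g_{i+1}(\theta)=(1-g_i(\theta))^{n_i}.$$
Choose $n_i=\lceil k/g_i(t)\rceil$ for $i<d$, and $n_d=\lceil1/g_d(t)\rceil$. Since $e^{-2z}\le1-z\le e^{-z}$ on $[0,1/2]$, induction gives $g_i(t)\in[e^{-3k},1/2]$ and $n_i\le e^{4k}$ for $i\le d$. The test *passes* if $n_d$ gates of level $d$ all equal $0$.

Let $y_i=\log(g_i(\theta)/g_i(t))$. For $i<d$, the numbers $y_i$ and $y_{i+1}$ have opposite signs, and
$$|y_{i+1}|\ge n_i|g_i(\theta)-g_i(t)|\ge k|e^{y_i}-1|\ge\tfrac k2\min\{|y_i|,1\}.$$
Set $\zeta=B(k/2)^{-d}$. As $B\le k/2$, the inequality $|y_0|\ge\zeta$ implies $|y_d|\ge B$. We also have $1\le n_dg_d(t)\le2$. In the variable $u=(-1)^d\log\theta$, it follows that:

- if $u$ is at least $\zeta$ below the threshold, the test fails with probability at most $2e^{-B}$;
- if $u$ is at least $\zeta$ above it, the test passes with probability at most $\exp(-e^B)$.

**Addresses.** The range of $u$ has length $k$. Cut it into $m=\lfloor(k/2)^{d+1}/B\rfloor$ equal cells, each of length at least $2\zeta$. An address $x\in[m]^D$ specifies one cell per coordinate. Its policy $\pi_x$ uses the midpoints of these cells. Its test consists of the $D$ threshold tests at their right endpoints, all of which must pass.

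The selector tests the first $K$ addresses in lexicographic order and plays the arm of the first one that passes. Every address before $x$ is smaller than $x$ in some coordinate. Hence
$$1-w_{\pi_x}(x)\le2De^{-B}+K\exp(-e^B)\le\tfrac18+H^{1-16D}\le\tfrac14.$$

**Implementation.** The test of an address is one NOR gate of level $d+1$. Read its coins in depth-first order, one per stage, so that the position in the formula is a function of the stage. Keep a register $R\in\{0,\dots,d+1\}$, initially $0$. The value $R=i\ge1$ means that the current gate of level $i$ is already known to equal $0$.

If $R=0$ and the coin equals $1$, set $R=1$. Then process the gates of levels $i=1,\dots,d$ that end at this coin, in increasing order. For each one, replace $R=0$ by $i+1$, or $R=i$ by $0$, and leave larger values unchanged.

After the last coin, $R=0$ exactly when the test passes. At one additional stage, the state $R=0$ with any action is the arm, while $R=d+1$ is reset to $0$ for the next address.

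A coin matters only when $R=0$. At each stage, encode the $S-2$ register values by distinct states, with $0$ encoded by the state whose coin is being read. A stage-dependent kernel then implements these rules. Each address takes at most $2De^{4k(S-3)}$ stages, so the total is at most $H/4$. ∎

## Appendix B. Change of Distribution: Proof of Lemma 3

Call the two unused states at each stage good and bad. Good leads to good and bad leads to bad. In $\mathcal M_0$, every arm leads to each with probability $1/2$. An episode still in the selector at stage $\lfloor H/2\rfloor$ is sent to one of them in the same way. The reward is $1$ in the good state during the last $H'$ stages, and $0$ elsewhere.

In $\mathcal M_x$, arm $x$ leads to the good state with probability $1/2+\alpha$, where $\alpha=10\varepsilon/H\le1/4$. There, $\rho^\pi=H'(1/2+\alpha w_\pi(x))$. A successful recommendation has $w_{\hat\pi}(x)>3/4-1/5$, so $\mathbb P_x(\mathcal E_x)\ge1-\delta$.

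By the chain rule for stopped histories (Domingues et al., 2021, Section 3.2), the Kullback–Leibler divergence between the two laws of the history is $\mathbb E_0[N_x]\,\mathrm{kl}(\frac12,\frac12+\alpha)\le4\alpha^2\mathbb E_0[N_x]$. Data processing gives
$$4\alpha^2\mathbb E_0[N_x]\ge\mathrm{kl}\big(\mathbb P_0(\mathcal E_x),\mathbb P_x(\mathcal E_x)\big)\ge(1-\mathbb P_0(\mathcal E_x))\log\tfrac1\delta-\log2.$$
Summing over $x$ and using disjointness,
$$4\alpha^2\mathbb E_0[\tau]\ge(K-1)\log\tfrac1\delta-K\log2\ge\tfrac K4\log\tfrac1\delta.\qquad∎$$

## Appendix C. Hiding a Good Arm: Proof of Lemma 4

Nearly uniform next-state distributions are also used by Jin et al. (2020). We combine them with the classical greedy construction of graphs of large girth and an information-percolation argument (see Polyanskiy and Wu, 2020).

**The graph.** Let $g=\lfloor\log_\Delta(n/2)\rfloor\ge2$. Take an edge-maximal simple graph with degrees at most $\Delta$ and no cycle of length at most $g$. By maximality, any two vertices of degree less than $\Delta$ are within distance $g-1$. There are therefore at most $\Delta^g\le n/2$ of them, and $|E|\ge n\Delta/4=64n$.

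Cycles have length $\ell>g$, and $n<2\Delta^{g+1}$. The number of cycles of length $\ell$ is thus at most $n\Delta^\ell\le2\Delta^{2\ell}$. Orient the edges arbitrarily; cycles below ignore the orientation.

**The priors.** Under $\nu_1$, let $\chi_{ij}=\xi_i\xi_j$ with $\xi$ uniform on $\{\pm1\}^n$. Then $F(\chi;\xi,\xi)=1$.

The maximum of $F(\chi;\cdot,\cdot)$ is attained at sign vectors. For uniform $\chi$, Hoeffding's inequality shows that it exceeds $1/4$ with probability at most $4^ne^{-|E|/32}\le1/16$. Let $\nu_0$ be the uniform distribution conditioned on the complementary event. This proves (a). For (b), it now suffices to show that the sample laws under $\nu_1$ and under the uniform prior are within $1/16$.

**Revealing few edges.** Condition on the sequence of sampled edges, whose law does not depend on $\chi$. Let $n_e$ count the occurrences of $e$. The signs observed on $e$ have one of two laws, according to $\chi_e$. Their divergence is $n_e\alpha\log\frac{1+\alpha}{1-\alpha}\le4n_e\alpha^2$. By Pinsker's inequality, their total variation distance is $t_e\le\alpha\sqrt{2n_e}$.

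The two laws share a component of mass $1-t_e$. We can therefore generate the signs by *revealing* each edge independently with probability $t_e$, and using $\chi_e$ only if $e$ is revealed. On a forest, the signs $\xi_i\xi_j$ are independent and uniform. The distance to be bounded is thus at most the probability that some cycle is revealed.

For $\ell$ distinct edges, the multinomial counts satisfy $\mathbb E\prod n_e\le(n_0/|E|)^\ell$. By Jensen's inequality, all $\ell$ edges are revealed with probability at most $(\alpha\sqrt{2n_0/|E|})^\ell\le(4\Delta^2)^{-\ell}$. A union bound gives $\sum_{\ell\ge3}2\cdot4^{-\ell}<1/16$. ∎

## Appendix D. Smoothness of the Value: Proof of Lemma 10

Let $(X_h)$ be a Markov chain on $\mathcal S$ with kernels $P_1,\dots,P_{H-1}$. Call real matrices $(\dot P_h)$ *admissible* if their rows sum to zero and $|\dot P_h|\le P_h$ entrywise. For the probability $q$ of a fixed set of paths, let $\dot q$ be its derivative at $t=0$ under the kernels $P_h+t\dot P_h$.

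**Lemma 11.** *For admissible $(\dot P_h)$ and $q=\mathbb P(X_l=y\mid X_k=x)$ with $k\le l$, we have $|\dot q|\le\Gamma(q+H^{-S})$.*

**Proof.** Assume $k<l$. Put $\beta=H^{-3S}$ and $L=2\log(1/\beta)=6S\log H$. Starting from $X_k=x$, say that an event $\{X_h\in B_h\text{ for }k<h\le l\}$ has *width* $w$ if $|B_h|\le w$ for $k<h<l$. The last set is unrestricted. We first show that the probability $q$ of any such event satisfies
$$|\dot q|\le L^w(q+H^{2w}\beta).\tag{3}$$
For $w=0$, the event is empty or concerns one transition, so $|\dot q|\le q$. Suppose (3) holds for $w-1$. We may assume $q>0$, since $q=0$ implies $\dot q=0$.

**Renewals at the best state.** Put $B_k=\{x\}$. For $k\le h<l$, let $z_h\in B_h$ maximize the probability of completing the event from stage $h$, and call this probability $M_h$. Set $M_l=1$. Then $q=M_k\le\dots\le M_l$. The states $z_h$ stay fixed when we differentiate.

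A path that has so far respected the sets $B_h$ *renews* at stage $h<l$ if it is at $z_h$, and at stage $l$ if it is in $B_l$. Starting from $z_i$ at stage $i$, let $a_{ij}$ be the probability that the next renewal is at $j$. Let $f_{ij}$ be the probability of first leaving the sets at $j$, before any further renewal. These events have width $w-1$, and
$$\sum_j(a_{ij}+f_{ij})=1,\qquad M_i=\sum_ja_{ij}M_j.\tag{4}$$
The first identity holds for every $t$.

The probability $q$ is the sum, over sequences of renewal times from $k$ to $l$, of the products of the corresponding $a_{ij}$. Let $u_i\le1$ be the probability of a renewal at $i$. Then
$$\dot q=\sum_{i<j}u_i\dot a_{ij}M_j=\sum_{i<j}u_i\big(\dot a_{ij}(M_j-M_i)-\dot f_{ij}M_i\big).$$
By (4), $M_i\sum_jf_{ij}=\sum_ja_{ij}(M_j-M_i)$. There are at most $H^2$ pairs $(i,j)$, so the induction hypothesis yields
$$|\dot q|\le L^{w-1}\Big(2\sum_{i<j}u_ia_{ij}M_j\Big(1-\frac{M_i}{M_j}\Big)+H^{2w}\beta\Big).$$

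Here $u_ia_{ij}M_j$ is the probability that the event occurs with $i,j$ as consecutive renewals. Along any successful path, the terms $1-M_i/M_j\le\log(M_j/M_i)$ sum to at most $\log(1/q)$. The sum in the display is therefore at most $q\log(1/q)\le q\log(1/\beta)+\beta$. Since $L\ge3$, this proves (3).

**Renewals at the worst state.** Now let $q=\mathbb P(X_l=y\mid X_k=x)$. Put $z_k=x$ and $M_k=q$. For $k<h<l$, let $z_h$ *minimize* the probability of ending at $y$, and call the minimum $M_h$. This sequence is nonincreasing.

Define $u_i$ and $a_{ij}$ from the visits to these states, for $i<j<l$. Starting from $z_i$, let $g_i$ be the probability of ending at $y$ with no further renewal, and let $f_i$ be that of ending elsewhere with no further renewal. The events defining $a_{ij},g_i,f_i$ have width $S-1$, and $q=\sum_iu_ig_i$. As above,
$$\dot q=\sum_iu_i\Big(\dot g_i(1-M_i)-\dot f_iM_i-\sum_j\dot a_{ij}(M_i-M_j)\Big).$$
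The identity $M_i=g_i+\sum_ja_{ij}M_j$ gives
$$f_iM_i+\sum_ja_{ij}(M_i-M_j)=g_i(1-M_i).$$
Applying (3) to at most $H^2$ terms, we obtain $|\dot q|\le L^{S-1}(2q+H^{2S}\beta)\le\Gamma(q+H^{-S})$. ∎

**Proof of Lemma 10.** Let $P_h$ and $P'_h$ be the state kernels induced by $\pi$ and $\pi'$. The rows of $P'_h-P_h$ sum to zero, and $|P'_h-P_h|\le\eta P_h$. Put $d_h=\mu P_1\cdots P_{h-1}$ and define $d'_h$ likewise.

Give each starting point $(k,x)$ the weight $\nu(k,x)=\mu(x)\mathbf 1\{k=1\}+1/(SH)$. These weights sum to $2$. Define
$$\bar d_l(y)=\sum_{k\le l}\sum_x\nu(k,x)\,\mathbb P(X_l=y\mid X_k=x).$$
Then $\bar d_l\ge d_l$, $\bar d_l\ge1/(SH)\ge H^{-S}$, and $\sum_y\bar d_l(y)\le2$.

Fix $(l,y)$ and let $v_h(x)=\mathbb P(X_l=y\mid X_h=x)$. Summing Lemma 11 with the weights $\nu$ shows that every admissible $(\dot P_h)$ satisfies
$$\sum_{h<l}\sum_x\bar d_h(x)(\dot P_hv_{h+1})(x)\le\Gamma\big(\bar d_l(y)+2H^{-S}\big)\le3\Gamma\,\bar d_l(y).\tag{5}$$

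We show by induction that $|d'_l|\le2\bar d_l$, which is clear for $l=1$. Telescoping gives
$$d'_l(y)-d_l(y)=\sum_{h<l}\sum_xd'_h(x)\big((P'_h-P_h)v_{h+1}\big)(x).$$
Choose a complex number $\omega$ of modulus one that rotates the left side to its absolute value. For $h<l$, set
$$\dot P_h(x,\cdot)=\frac{\operatorname{Re}\big[\omega\,d'_h(x)(P'_h-P_h)(x,\cdot)\big]}{2\eta\,\bar d_h(x)}.$$
These matrices are admissible by the induction hypothesis. By (5),
$$|d'_l(y)-d_l(y)|\le6\eta\Gamma\,\bar d_l(y)=\bar d_l(y),$$
which completes the induction. Finally,
$$|\rho^{\pi'}|\le\sum_{h,s}|d'_h(s)|\sum_a|\pi'(a|s)|\le4H(1+\eta)\le8H.\qquad∎$$
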